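# Restricted Isometries for the Outer Norms of Matrices with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random matrix with $N$ columns and independent centered integrable entries defines an outer norm, namely the expected $\ell_1$-norm of the image of a vector. It is proved that the worst-case distortion with which such a norm can be reproduced on $s$-sparse vectors by $x\mapsto\|Ax\|_1$, for a matrix $A$ with $m$ rows, is of order
$$1+\Big(\ln s\Big/\ln\Big(1+\frac{m\ln s}{s^2\ln N}\Big)\Big)^{1/2},$$
provided $s\ge2$, $N\ge s^3$, and $m\ge Cs\ln N$. Distortion bounded independently of $s$ therefore requires more than quadratically many rows. A restricted isometry constant $\delta$ requires $s^{\Theta(1/\delta)}\ln N$ rows in the worst case, for large $s$, $1/s\le\delta\le1/12$, and $N\ge s^{1/\delta}$. If the rows of the random matrix are identically distributed, then $C\delta^{-3}s\ln N$ rows suffice, however heavy the tails.

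**Key Words:** compressed sensing, modified restricted isometry property, dimension reduction in $\ell_1$, Poisson processes, dyadic Hardy space.

## 1 Introduction

A restricted isometry compares two norms on sparse vectors: an inner norm, applied to the measurements, and an outer norm, applied to the signal. In Compressed Sensing, both are usually Euclidean. Foucart and Lai [6] took the $\ell_1$-norm as inner norm and let the outer norm depend on the distribution of the matrix. Given an $M\times N$ array of independent centered integrable random variables $\xi_{i,j}$ with laws $\nu_{i,j}$, no column of which vanishes almost surely, their *outer norm* is
$$\|x\|_\nu:=\sum_{i=1}^M\|x\|_{\nu^i},\qquad \|x\|_{\nu^i}:=\mathbf E\Big|\sum_{j=1}^N\xi_{i,j}x_j\Big|. \tag{1}$$
A matrix $A\in\mathbb R^{m\times N}$ has the Modified Restricted Isometry Property relative to this norm if
$$(1-\delta)\|x\|_\nu\le\|Ax\|_1\le(1+\delta)\|x\|_\nu\qquad\text{for all $s$-sparse }x\in\mathbb R^N. \tag{2}$$
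They assumed that $\mathbf E|\xi_{i,j}|\ge\mu$ and $\mathbf E|\xi_{i,j}|^{2k}\le(2k)!\,\theta^{2k}$ for all $k\ge1$. They showed that the array itself then satisfies (2) with high probability once $M\ge C(\theta/\mu)\,\delta^{-3}s\ln(eN/s)$.

These hypotheses make (1) equivalent to a Euclidean norm. Without them, (1) includes the $\ell_p$-norms for $1\le p\le2$ and all sums of Euclidean norms over possibly overlapping groups of coordinates. This paper asks how many rows are needed to reproduce a general outer norm on sparse vectors. The number $M$ is unrestricted, and $A$ may be chosen freely once $\nu$ is known. We say that $A$ has *distortion at most $K$* if, after multiplication by a scalar,
$$K^{-1}\|x\|_\nu\le\|Ax\|_1\le\|x\|_\nu\qquad\text{for all $s$-sparse }x\in\mathbb R^N. \tag{3}$$
We denote by $D(s,m,N)$ the infimum of those $K$ for which every outer norm on $\mathbb R^N$ admits such a matrix with $m$ rows.

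The known examples suggest that about $s\ln(eN/s)$ rows should be enough. This is so for the Euclidean norm [6], for the $\ell_1$-norm [2], and for the $\ell_p$-norms with $1<p<2$, which Friedland and Guédon [7] treated by methods going back to Johnson and Schechtman [8]. Krahmer and Ward [10] obtained a related dimension reduction for individual vectors, with a norm interpolating between $\ell_1$ and $\ell_2$. Superlinear lower bounds are known when the inner norm is also changed to $\ell_p$, see [1].

General results on subspaces of $L_1$ do not answer the question. Reis and Rothvoss [15], improving on Talagrand [17], achieve (2) for all vectors with $CN/\delta^2$ rows. If the entries of a row were allowed to be dependent, sparsity would not remove the polynomial dependence on $N$. Indeed, the theorem of Brinkman and Charikar [3], applied to the vectors $e_j-e_k$, would force $m\ge N^{c/K^2}$ already for $s=2$. The oblivious embeddings of [12] use exponentially many rows in the dimension of a single subspace, while the short sketches of [13] replace the inner norm by a median.

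We show in Theorem 6.1 that, for $s\ge2$, $N\ge s^3$, and $m\ge C_0s\ln N$,
$$D(s,m,N)\asymp1+\sqrt{\frac{\ln s}{\ln(1+R)}},\qquad R:=\frac{m\ln s}{s^2\ln N}, \tag{4}$$
with absolute constants. Independence thus always brings the dependence on $N$ down to $\ln N$, but the dependence on $s$ is far from linear. With $m\asymp s\ln N$ rows, the distortion is of order $\sqrt s$. With $m\asymp s^2\ln N$ rows, it still grows like $\sqrt{\ln s/\ln\ln s}$. A large fixed distortion $K$ is reached, for large $s$, at $m=s^{2+\Theta(1/K^2)}\ln N$.

Theorem 6.2 shows that (2) costs $s^{\Theta(1/\delta)}\ln N$ rows in the worst case, when $s$ is large, $1/s\le\delta\le1/12$, and $N\ge s^{1/\delta}$. These costs come from the differences between the rows, and not from the tails of the entries. Our extremal arrays contain only zeros and multiples of random signs. In contrast, identically distributed rows never require more than $C\delta^{-3}s\ln N$ measurements.

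Section 2 gathers some standard tools. In Section 3, we remove the tails of the entries and treat identically distributed rows. In Section 4, we build matrices for general outer norms from a Poisson process. In Section 5, we prove the lower bounds using norms indexed by trees. The estimates are put together in Section 6.

## 2 Preliminary Results

Throughout, $2\le s\le N$ and $L:=\ln(2N)\le2\ln N$. The letters $c$ and $C$, with or without indices, denote positive absolute constants. Absolute values, squares, square roots, and maxima of vectors are taken entrywise. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Since the columns of $\xi$ and of $A$ can be rescaled together, we may assume that $\|e_j\|_\nu=1$ for all $j$.

The letter $\epsilon$ is reserved for independent random signs. Khintchine's inequality, with the constant of [16], reads
$$\frac1{\sqrt2}\|y\|_2\le\mathbf E\Big|\sum_j\epsilon_jy_j\Big|\le\|y\|_2. \tag{5}$$
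For independent centered $\xi_j$, symmetrization (Lemma 6.3 of [11]) then gives
$$\frac1{\sqrt8}\,\mathbf E\Big(\sum_j\xi_j^2x_j^2\Big)^{1/2}\le\mathbf E\Big|\sum_j\xi_jx_j\Big|\le2\,\mathbf E\Big(\sum_j\xi_j^2x_j^2\Big)^{1/2}. \tag{6}$$
Jensen's inequality gives, for every $S$,
$$\|x_S\|_{\nu^i}\le\|x\|_{\nu^i},\qquad\text{and in particular}\qquad\max_j|y_j|\le\mathbf E\Big|\sum_j\epsilon_jy_j\Big|. \tag{7}$$

All our matrices come from the following standard sampling argument.

**Proposition 2.1** *Let $a$ be a random vector in $\mathbb R^N$ and let $\sigma_j,\beta_j>0$ satisfy*
$$\mathbf E\cosh(\theta a_j)\le\exp(\theta^2\sigma_j^2)\qquad\text{for }0\le\theta\le1/\beta_j. \tag{8}$$
*For every $m\ge1$, there is $A\in\mathbb R^{m\times N}$ such that*
$$\big|\,\|Ax\|_1-\mathbf E|\langle a,x\rangle|\,\big|\le8\sum_j|x_j|\Big(\sigma_j\sqrt{\frac Lm}+\beta_j\frac Lm\Big)\qquad\text{for all }x\in\mathbb R^N.$$

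**Proof.** Let $a^1,\dots,a^m$ be independent copies of $a$. Set $Z:=\sum_i\epsilon_ia^i$ and $\rho_j:=\sigma_j\sqrt{mL}+\beta_jL$. Symmetrization and contraction (Lemma 6.3 and Theorem 4.12 of [11]) yield
$$\mathbf E\sup_{\sum_j\rho_j|x_j|\le1}\Big|\sum_{i=1}^m|\langle a^i,x\rangle|-m\,\mathbf E|\langle a,x\rangle|\Big|\le4\,\mathbf E\max_j\frac{|Z_j|}{\rho_j}.$$
By (8) with $\theta=L/\rho_j$, we have $\mathbf E\exp(\pm LZ_j/\rho_j)\le e^L$. Hence $\exp(L\,\mathbf E\max_j|Z_j|/\rho_j)\le2Ne^L=e^{2L}$, and the right-hand side above is at most $8$. We take for $A$ a suitable realization of the matrix with rows $a^i/m$. ■

Since $\cosh t\le1+t^2$ on $[-1,1]$, Condition (8) holds when $\mathbf Ea_j^2\le\sigma_j^2$ and $|a_j|\le\beta_j$. For a vector of random signs, an $s$-sparse $x$, and $m\ge6400sL$, the error is at most $16\sqrt{sL/m}\,\|x\|_2\le\|x\|_2/5$. In view of (5), doubling the matrix gives $G\in\mathbb R^{m\times N}$ with
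$$\|x\|_2\le\|Gx\|_1\le3\|x\|_2\qquad\text{for all $s$-sparse }x. \tag{9}$$

The lower bounds use a theorem of Montgomery-Smith [14].

**Theorem 2.1** *For $a\in\mathbb R^m$ and $t>0$, set $K_{1,2}(a,t):=\min\{\|z\|_1+t\|u\|_2:\ z+u=a\}$. There is an absolute constant $c_0\ge1$ such that*
$$\mathbf P\big(\langle\epsilon,a\rangle\ge c_0^{-1}K_{1,2}(a,t)\big)\ge c_0^{-1}\exp(-c_0t^2).$$

## 3 Identically Distributed Rows

We first show that, on $s$-sparse vectors, the tails beyond probability about $1/s$ matter only through their averages.

**Proposition 3.1** *Let $\xi_1,\dots,\xi_N$ be independent, centered, and integrable, and let $0<p<1/(4s)$. There are independent centered bounded variables $\zeta_1,\dots,\zeta_N$ such that*
$$(1-4ps)\,\mathbf E|\langle\xi,x\rangle|\le\mathbf E|\langle\zeta,x\rangle|\le\mathbf E|\langle\xi,x\rangle|\qquad\text{for all $s$-sparse }x. \tag{10}$$
*Moreover, there are independent events $E_j$ of probability $p$ such that $|\zeta_j|=\|\zeta_j\|_\infty$ on $E_j$. In particular, $\|\zeta_j\|_\infty\le\mathbf E|\xi_j|/p$.*

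**Proof.** We realize each $\xi_j$ as a nondecreasing function of $U_j$, where the $U_j$ are independent and uniform on $(0,1)$. On each of the events $E_j^-:=\{U_j<p\}$ and $E_j^+:=\{U_j>1-p\}$, we replace $\xi_j$ by its average over that event. The resulting variable $\zeta_j$ is still nondecreasing in $U_j$, so $|\zeta_j|$ is maximal on one of the two events. The upper estimate in (10) is Jensen's inequality.

For the lower estimate, set $r:=\mathbf E|\langle\xi,x\rangle|$ and replace the variables one at a time. When $\xi_j$ is replaced, the sum $W$ of the other terms is centered and independent of $U_j$. Jensen's inequality gives $\mathbf E|W|\le r$ and $|x_j|\,\mathbf E|\xi_j|\le r$.

The negative part of $\xi_j$ is nonincreasing in $U_j$, so its integral over $E_j^+$ is at most $p\,\mathbf E|\xi_j|/2$. The same bound holds for the positive part over $E_j^-$. Therefore
$$\mathbf E\big[|\xi_j|;E_j^\pm\big]\le\big|\mathbf E[\xi_j;E_j^\pm]\big|+p\,\mathbf E|\xi_j|.$$
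It follows that
$$\mathbf E\big[|x_j\xi_j+W|;E_j^\pm\big]\le\big|x_j\mathbf E[\xi_j;E_j^\pm]\big|+2pr\le\mathbf E\big[|x_j\zeta_j+W|;E_j^\pm\big]+2pr.$$
Each of the at most $s$ relevant replacements thus loses at most $4pr$. ■

**Theorem 3.1** *Suppose that the rows of the array in (1) have at most $M$ different distributions, and let $0<\delta<1$. Then some $A\in\mathbb R^{m\times N}$ satisfies (2), provided*
$$m\ge C\,M\,\delta^{-3}s\ln N.$$

**Proof.** Rows with the same distribution can be merged by rescaling, and matrices for different rows can be stacked. We may therefore assume that there is a single row, and we discard its zero entries. We apply Proposition 3.1 with $p:=\delta/(8s)$ and set $\beta_j:=\|\zeta_j\|_\infty$, $\sigma_j^2:=\mathbf E\zeta_j^2$.

Let $x\neq0$ be $s$-sparse with support $S$. Put $Y:=(\sum_jx_j^2\zeta_j^2)^{1/2}$ and $y:=\mathbf EY$, so that $y\le\sqrt8\,\|x\|_\nu$ by (6) and (10). Considering the cases where exactly one of the events $E_j$, $j\in S$, occurs, we find
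$$y\ge p(1-p)^{s-1}\sum_{j\in S}|x_j|\beta_j\ge\frac p2\sum_{j\in S}|x_j|\beta_j.$$
Next, let $Y_j$ be defined like $Y$ with the $j$th term omitted. Then $Y\le|x_j|\beta_j+Y_j$, the variable $Y_j$ is independent of $\zeta_j$, and $\mathbf EY_j\le y$. With the convention $0/0=0$, Jensen's inequality gives
$$y=\sum_{j\in S}\mathbf E\frac{x_j^2\zeta_j^2}{Y}\ge\sum_{j\in S}\frac{x_j^2\sigma_j^2}{|x_j|\beta_j+y}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\in S}|x_j|\sigma_j\Big)^2\le y\sum_{j\in S}\big(|x_j|\beta_j+y\big)\le\frac{3y^2}p.$$
The error in Proposition 2.1, applied to $\zeta$, is thus at most $8y\big(\sqrt{3L/(pm)}+2L/(pm)\big)$. This is at most $\delta\|x\|_\nu/2$ when $m\ge CL/(p\delta^2)$. We conclude with (10). ■

## 4 Poisson Rows

To obtain bounds that do not involve $M$, we combine all the rows of the array into one random vector. The construction is a Poisson series for a Cauchy vector, in which each coordinate is truncated from above and from below. Stable series are classical in this subject, see [7]. Sharing the random thresholds between coordinates is akin to the correlated rounding of [9], and a wide range of scales is used to dilute boundary effects in [12].

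Let $(\Omega,\mu)$ be a finite measure space carrying functions $w_j\ge0$ and $h_j$, $j=1,\dots,N$, with $\int w_j\,d\mu=1$ and $|h_j|\le Bw_j$. Given $\alpha\ge1$ and $\lambda\ge1$, we set $\tau:=\alpha e^\lambda$. For $\omega\in\Omega$ and $t>0$, we define
$$S(\omega,t):=\{j:\ \alpha t\le w_j(\omega)\le\tau t\},\qquad v(\omega,t):=t^{-1}h(\omega)_{S(\omega,t)}\in\mathbb R^N.$$
With $\pi:=\mu\otimes dt$, integration in $t$ gives
$$\pi\{j\in S\}\le\frac1\alpha,\qquad\int v_j^2\,d\pi\le B^2\tau,\qquad\int_0^\infty\mathbf 1_{\{j\in S(\omega,t)\}}\frac{dt}t=\lambda\quad\text{if }w_j(\omega)>0. \tag{11}$$
Let $(z_k)$ be a Poisson process with intensity $\pi$ on the set $\{S\ne\emptyset\}$, which has finite measure. Our random row is
$$a:=\sum_k\epsilon_k\,v(z_k).$$

**Proposition 4.1** *For every $m\ge1$, there is $A\in\mathbb R^{m\times N}$ with*
$$\big|\,\|Ax\|_1-\mathbf E|\langle a,x\rangle|\,\big|\le8B\Big(\sqrt{\frac{\tau L}m}+\frac{\tau L}m\Big)\|x\|_1\qquad\text{for all }x. \tag{12}$$
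*If $x$ is $s$-sparse, $g:=|\langle v,x\rangle|$, and $X\subseteq\Omega\times(0,\infty)$ is measurable, then*
$$\mathbf E|\langle a,x\rangle|\le\int_Xg\,d\pi+\Big(\int_{X^c}g^2\,d\pi\Big)^{1/2}, \tag{13}$$
$$\mathbf E|\langle a,x\rangle|\ge\lambda\,\max\Big\{e^{-s/\alpha},\frac1{\sqrt{2+2s/\alpha}}\Big\}\int|\langle h,x\rangle|\,d\mu. \tag{14}$$

**Proof.** We have $|v_j|\le B\tau$ and $\mathbf E\cosh(\theta a_j)=\exp\int(\cosh(\theta v_j)-1)\,d\pi$. Hence (8) holds with $\sigma_j=B\sqrt\tau$ and $\beta_j=B\tau$, which proves (12). For (13), we use the triangle inequality for the points in $X$ and the second moment for the other points.

For (14), let $n$ be the number of points in $\{g\ne0\}$. It is a Poisson variable with mean at most $s/\alpha$. Given $n$, these points are independent and distributed according to the normalized restriction of $\pi$. Therefore
$$\mathbf E\Big[\phi(n)\sum_kg(z_k)\Big]=\mathbf E\phi(n+1)\int g\,d\pi\qquad\text{for every }\phi\ge0.$$
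Averaging over the signs, we see that $\mathbf E|\langle a,x\rangle|$ is at least the left-hand side for $\phi(n)=\mathbf 1_{\{n=1\}}$. By (5), the same holds for $\phi(n)=(2n)^{-1/2}$, with $\phi(0)=0$. These two choices, together with Jensen's inequality, give the two factors in (14). Finally, (11) shows that $\int_0^\infty v(\omega,t)\,dt=\lambda h(\omega)$, so that $\int g\,d\pi\ge\lambda\int|\langle h,x\rangle|\,d\mu$. ■

**Theorem 4.1** *If $m\ge C_0s\ln N$ and $R$ is defined as in (4), then*
$$D(s,m,N)\le C\Big(1+\sqrt{\frac{\ln s}{\ln(1+R)}}\Big).$$

**Proof.** Let $\Omega$ be the disjoint union of $M$ probability spaces, the $i$th of which carries the $i$th row of $\xi$ and independent signs $\epsilon_j'$. On that space, we put $w_j:=|\xi_{i,j}|$ and $h_j:=\epsilon'_jw_j$, so that $B=1$. We choose
$$\alpha:=s\min\{R,1\},\qquad\lambda:=\ln(e\max\{R,1\}),\qquad\tau=eRs.$$
Note that $\alpha\ge1$, because $Rs\ge C_0\ln2$, and that $\lambda\le\ln\tau\le\lambda+\ln s$.

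Let $x\ne0$ be $s$-sparse and put $f:=(\sum_jx_j^2w_j^2)^{1/2}$. By (6), $\int f\,d\mu$ is equivalent to $\|x\|_\nu$ up to absolute constants. We normalize $x$ so that $\int f\,d\mu=1$. Minkowski's inequality then gives $\|x\|_2\le1$. From (14) and (5), we get
$$\mathbf E|\langle a,x\rangle|\ge\frac\lambda{2\sqrt{1+s/\alpha}}. \tag{15}$$

For the upper estimate, put $f_t:=(\sum_{j\in S(\cdot,t)}x_j^2w_j^2)^{1/2}$. The average of $g^2$ over the signs $\epsilon'_j$ is $f_t^2/t^2$. We have $f_t\le f$, $f_t\le\tau t$, and $\int_0^\infty f_t^2\,dt/t=\lambda f^2$. These three facts give, respectively,
$$\int_f^\infty\frac{f_t^2}{t^2}\,dt\le f,\qquad\int_0^{f/\tau}f_t\,\frac{dt}t\le f,\qquad\int_{f/\tau}^ff_t\,\frac{dt}t\le\sqrt{\lambda\ln\tau}\;f,$$
the last by the Cauchy–Schwarz inequality. Applying (13) with $X=\{t\le f(\omega)\}$, we obtain
$$\mathbf E|\langle a,x\rangle|\le2+\sqrt{\lambda\ln\tau}\le3\sqrt{\lambda(\lambda+\ln s)}. \tag{16}$$

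Let $A'$ be the matrix of Proposition 4.1 with $m':=\lfloor m/2\rfloor$ rows. Since $\tau L/m'\le6e\ln s/s$ and $\|x\|_1\le\sqrt s\,\|x\|_2$, the error in (12) is at most $C_1\sqrt{\ln s}\,\|x\|_2$. This may exceed the lower estimate (15), so we compensate for it with a second block. We stack $A'$ and $C_1\sqrt{\ln s}\;G$, where $G$ has $m'$ rows and satisfies (9). The resulting matrix $A$ obeys
$$\mathbf E|\langle a,x\rangle|\le\|Ax\|_1\le\mathbf E|\langle a,x\rangle|+4C_1\sqrt{\ln s}.$$
By (15) and (16), its distortion is at most
$$C\sqrt{\Big(1+\frac s\alpha\Big)\Big(1+\frac{\ln s}\lambda\Big)}.$$
If $R\le1$, this is at most $C\sqrt{\ln s/R}$, and $R\ge\ln(1+R)$. If $R>1$, then $\alpha=s$ and $\lambda\ge\ln(1+R)$. The result follows in both cases. ■

A wider range of scales yields almost isometries.

**Theorem 4.2** *Let $0<\delta<1$. Every outer norm on $\mathbb R^N$ admits a matrix $A\in\mathbb R^{m\times N}$ satisfying (2), provided*
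$$m\ge(s/\delta)^{C/\delta}\ln N.$$

**Proof.** Set $\eta:=\delta/5$ and $\gamma:=\eta/s$. We apply Proposition 3.1 to each row with $p=\gamma/4$, obtaining variables $\zeta_{i,j}$. Let $\Omega$ again be a disjoint union of $M$ probability spaces. On the $i$th one, we take $h_j:=\zeta_{i,j}$ and we let $w_j$ be the constant $w_{i,j}:=\mathbf E|\xi_{i,j}|$. Thus $B=4/\gamma$ is admissible, and $S(\omega,t)=S(i,t)$ depends only on $i$ and $t$. We choose $\alpha:=1/\gamma$ and $\lambda:=\eta^{-1}\ln(1/\gamma)$.

Let $x$ be $s$-sparse with $\|x\|_\nu=1$, and put $r_i:=\|x\|_{\nu^i}$. By (7), we have $|x_j|\le1$ and $|x_j|w_{i,j}\le r_i$. From (14) and (10),
$$\mathbf E|\langle a,x\rangle|\ge\lambda e^{-\eta}(1-\eta)\ge(1-2\eta)\lambda.$$

Now let $P_i:=\{j:\ |x_j|\ge\gamma\text{ and }w_{i,j}>\gamma r_i\}$. Since $\sum_iw_{i,j}=1$ and $\sum_ir_i=1$,
$$\sum_i\sum_{j\notin P_i}|x_j|w_{i,j}\le2s\gamma=2\eta.$$
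For $j\in P_i$, we have $\gamma r_i<w_{i,j}\le r_i/\gamma$. Hence $S(i,t)$ meets $P_i$ only if $\gamma r_i/\tau\le t\le r_i/(\gamma\alpha)$. This range has measure at most $\lambda+2\ln(1/\gamma)=(1+2\eta)\lambda$ with respect to $dt/t$. We use (13) with $X$ the whole space, followed by (10), (7), and (11), to get
$$\mathbf E|\langle a,x\rangle|\le\sum_i\int_0^\infty\Big(\|x_{S(i,t)\cap P_i}\|_{\nu^i}+\sum_{j\in S(i,t)\setminus P_i}|x_j|w_{i,j}\Big)\frac{dt}t\le(1+2\eta)\lambda+2\eta\lambda.$$

Since $\|x\|_1\le s$, the error in (12) is at most $\eta\le\eta\lambda$ as soon as
$$m\ge2^{12}(s/\eta)^4\,\tau L=2^{12}(s/\eta)^{5+1/\eta}L.$$
This follows from our assumption on $m$. The matrix $A/\lambda$ then satisfies (2). ■

## 5 Lower Bounds

In this section, we use outer norms modeled on the dyadic Hardy space with values in $\ell_2$. Given integers $b\ge2$, $r\ge1$, and $T\ge1$, let $\mathcal I_k$ be the partition of $[0,r)$ into consecutive half-open intervals of length $b^{-k}$. The family $\mathcal I:=\mathcal I_0\cup\dots\cup\mathcal I_{T-1}$ is a forest of $r$ trees. We assign to each column index $j$ an interval $I(j)\in\mathcal I$, using every interval at least $\lfloor N/\mathrm{card}(\mathcal I)\rfloor$ times.

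The rows of the array are indexed by $J\in\mathcal I_{T-1}$. The entry $\xi_{J,j}$ is $|J|/|I(j)|$ times a random sign if $J\subseteq I(j)$, and is zero otherwise. The outer norm is then
$$\|x\|_\nu=\int_0^r\mathbf E\Big|\sum_{j:\ \omega\in I(j)}\epsilon_j\frac{x_j}{|I(j)|}\Big|\,d\omega. \tag{17}$$

The many columns attached to each interval allow us to select one that is well spread over the rows of $A$. Below, $s_0$ is a sufficiently large absolute constant.

**Proposition 5.1** *Suppose that $s\ge s_0$, $N\ge s^3$, and $\mathrm{card}(\mathcal I)\le\sqrt N$. Let $A$ satisfy $\|Ax\|_1\le\|x\|_\nu$ for all $s$-sparse $x$. Then each $I\in\mathcal I$ is assigned to an index $j_I$ whose column $a_I:=Ae_{j_I}$ splits as*
$$a_I=z_I+u_I,\qquad\|z_I\|_1\le\frac{C_2}{\sqrt s},\qquad\|u_I\|_2\le\frac{C_2}{\sqrt{s\ln N}},\qquad|u_I|\le|a_I|. \tag{18}$$

**Proof.** The interval $I$ is assigned to $n\ge\sqrt N/2\ge sN^{1/6}/2$ indices. With $t^2:=\ln N/(12c_0)$, the probability in Theorem 2.1 is at least $c_0^{-1}N^{-1/12}\ge s/n$. By averaging, there are a sign vector $\epsilon$ and a set $S$ of $s$ such indices with $\langle\epsilon,Ae_j\rangle\ge c_0^{-1}K_{1,2}(Ae_j,t)$ for all $j\in S$. Consequently,
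$$c_0^{-1}\sum_{j\in S}K_{1,2}(Ae_j,t)\le\|A\mathbf 1_S\|_1\le\|\mathbf 1_S\|_\nu\le\sqrt s.$$
One of these columns therefore splits as $a_I=z+u$ with $\|z\|_1+t\|u\|_2\le c_0/\sqrt s$. We move each entry of $u$ to the nearest point between $0$ and the corresponding entry of $a_I$. This increases neither $\|u\|_2$ nor $\|a_I-u\|_1$, and gives (18). ■

The next proof compares the levels of a tree. Disjoint intervals force the selected columns to have large entries, while (18) limits the size of these entries. Distant levels then live at different scales and add up as in $\ell_1$, whereas they add up as in $\ell_2$ in (17).

**Theorem 5.1** *If $N\ge s^3$, $m\ge s\ln N$, and $R$ is defined as in (4), then*
$$D(s,m,N)\ge c\,\sqrt{\frac{\ln s}{\ln(1+R)}}.$$

**Proof.** Since $R\ge\ln s/s$, we have $\ln s/\ln(1+R)\le s/\ln2$. We may therefore assume that $s\ge s_0$, and we need only consider distortions $K\le\sqrt s/(2C_2)$.

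We take $b=2$ and $T=\lfloor\frac12\log_2s\rfloor$, and we let $r$ be the power of $2$ with $s/2<r\le s$. Then $\mathrm{card}(\mathcal I)\le s^{3/2}\le\sqrt N$. Let $A$ satisfy (3) for the norm (17), and select columns as in Proposition 5.1. For a root $H\in\mathcal I_0$ and $0\le k<T$, put
$$F_{H,k}:=\Big(\sum_{I\in\mathcal I_k,\ I\subseteq H}u_I^2\Big)^{1/2}\in\mathbb R^m.$$
For any signs, the vector $\sum_{I\subseteq H}\epsilon_I|I|e_{j_I}$ is $s$-sparse and has outer norm at most $\sqrt T$. Averaging over the signs and using (5) and $|u_I|\le|a_I|$, we obtain
$$\Big\|\Big(\sum_{k<T}4^{-k}F_{H,k}^2\Big)^{1/2}\Big\|_1\le\sqrt{2T}. \tag{19}$$

We now fix $k$ and split the roots into $2^k$ batches of $r2^{-k}$ roots. A batch contains $r$ disjoint intervals of $\mathcal I_k$, and the sum of $\epsilon_Ie_{j_I}$ over these intervals has outer norm $r$. Put $F:=(\sum_HF_{H,k}^2)^{1/2}$, with $H$ running over the batch. By (3), (5), and (18), we have $r/K\le\|F\|_1+rC_2/\sqrt s$. Thus
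$$\|F\|_1\ge\frac r{2K},\qquad\|F\|_2^2\le\frac{C_2^2\,r}{s\ln N}\le\frac{C_2^2}{\ln N}. \tag{20}$$
Since $\|F\|_1^2\le m\|F\|_2^2$ and $r>s/2$, it follows that
$$Q:=\frac{256\,C_2^2K^2m}{s^2\ln N}\ge16. \tag{21}$$

Set $\ell:=r/(8Km)$ and $\psi(t):=\min\{t^2/\ell,\ t,\ Q\ell\}$. For $t\ge0$, we have $t\le\psi(t)+\ell+t^2/(Q\ell)$. Summing over the entries of $F$ and using (20), we find
$$\sum_{i=1}^m\psi(F(i))\ge\frac r{2K}-\frac r{8K}-\frac{s^2}{32Kr}\ge\frac r{4K}.$$
The function $t\mapsto\psi(\sqrt t)$ is concave and vanishes at $0$, hence is subadditive. Therefore $\psi(F(i))\le\sum_H\psi(F_{H,k}(i))$, the sum being over the batch. We sum over the $2^k$ batches, multiply by $2^{-k}$, and sum over $k$ to get
$$\sum_{H\in\mathcal I_0}\sum_{i=1}^m\sum_{k<T}2^{-k}\psi(F_{H,k}(i))\ge\frac{rT}{4K}. \tag{22}$$

To bound the left-hand side, we claim that, for any $t_k\ge0$,
$$\sum_k2^{-k}\psi(t_k)\le\big(3+\sqrt{1+\log_2Q}\big)\,g,\qquad g:=\Big(\sum_k4^{-k}t_k^2\Big)^{1/2}. \tag{23}$$
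We may assume that $g>0$. The indices with $2^{-k}\ell\ge g$ contribute at most $\sum_k4^{-k}t_k^2/g=g$. Those with $2^{-k}Q\ell\le g$ contribute at most $2g$, by summing a geometric series. At most $1+\log_2Q$ indices remain, and for them we use $\psi(t)\le t$ and the Cauchy–Schwarz inequality. This proves (23).

Combining (19), (22), and (23), we arrive at $K^2\ln Q\ge c\ln s$. In terms of $y:=K^2/\ln s$, we have $Q=256\,C_2^2\,yR$, so this estimate and (21) read
$$y\ln(256\,C_2^2\,yR)\ge c\qquad\text{and}\qquad yR\ge\frac1{16\,C_2^2}.$$
We must deduce that $y\ge c/\ln(1+R)$. For $R\le1$, this follows from the second inequality. For $R>1$ and $y\le1$, it follows from the first. For $R>1$ and $y>1$, it is immediate. ■

**Remark 5.1** *Take instead $T=1$ and $r=M\le s$, so that the array has $M$ rows. For $s\ge s_0$, $N\ge s^3$, and $K\le\sqrt s/(2C_2)$, the estimates (20) give $m\ge Ms\ln N/(4C_2^2K^2)$. For fixed $\delta$ and large $s$, the bound of Theorem 3.1 is therefore of optimal order when $M\le s$ and $N\ge s^3$.*

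In the almost isometric case, we can follow a tree through about $1/\delta$ generations. The argument uses the classical fact that an almost isometric copy of the $\ell_1$-basis in $L_1$ is almost disjointly supported, see [5]. We prove the form that we need.

**Theorem 5.2** *Let $s\ge s_0$, $0<\delta\le1/12$, and $N\ge s^{1/\delta}$. There is an outer norm on $\mathbb R^N$ for which every $A\in\mathbb R^{m\times N}$ satisfying (2) has*
$$m\ge s^{1/(48\delta)}\ln N.$$

**Proof.** We take $r=1$, $b=s-1$, and $T=d+1$, where $d:=\lfloor1/(12\delta)\rfloor$. Then $\mathrm{card}(\mathcal I)\le2b^d\le\sqrt N$. After dividing $A$ by $1+\delta$, we have $(1-2\delta)\|x\|_\nu\le\|Ax\|_1\le\|x\|_\nu$ on $s$-sparse vectors. We select columns as in Proposition 5.1 and put $f_I:=|I|\,|a_I|$, so that $(1-2\delta)|I|\le\|f_I\|_1\le|I|$.

Let $I\notin\mathcal I_d$, let $J$ run over its $b$ children, and put $g_I:=\max_Jf_J$. For any signs, the vectors
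$$x:=\sum_J\epsilon_J|J|e_{j_J}\qquad\text{and}\qquad x':=x+\epsilon_I|I|e_{j_I}$$
are $s$-sparse. Both have outer norm $|I|$, because $\mathbf E|\epsilon_1+\epsilon_2|=1$. From (5) and the Cauchy–Schwarz inequality,
$$(1-2\delta)|I|\le\mathbf E\|Ax\|_1\le\Big\|\Big(g_I\sum_Jf_J\Big)^{1/2}\Big\|_1\le\|g_I\|_1^{1/2}|I|^{1/2},$$
so $\|g_I\|_1\ge(1-4\delta)|I|$. From (7), we have $\|\max\{f_I,g_I\}\|_1\le\mathbf E\|Ax'\|_1\le|I|$. Subtracting, we get
$$\|(f_I-g_I)_+\|_1\le4\delta|I|.$$

Descending the tree separately in each coordinate gives
$$f_{[0,1)}\le\max_{J\in\mathcal I_d}f_J+\sum_{I\notin\mathcal I_d}(f_I-g_I)_+.$$
Taking $\ell_1$-norms and then using (18), we obtain
$$\frac12\le1-2\delta-4\delta d\le\Big\|\max_{J\in\mathcal I_d}f_J\Big\|_1\le b^{-d}\sum_{J\in\mathcal I_d}\|z_J\|_1+b^{-d}\Big(m\sum_{J\in\mathcal I_d}\|u_J\|_2^2\Big)^{1/2}\le\frac{C_2}{\sqrt s}\Big(1+\sqrt{\frac m{b^d\ln N}}\Big).$$
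For $s\ge16\,C_2^2$, this forces $m\ge b^d\ln N$. It remains to note that $b\ge\sqrt s$ and $d\ge1/(24\delta)$. ■

## 6 Main Theorems

The estimates of Sections 4 and 5 match. We first state the result on distortion.

**Theorem 6.1** *If $s\ge2$, $N\ge s^3$, and $m\ge C_0s\ln N$, then*
$$c_3\,\Phi\le D(s,m,N)\le C_3\,\Phi,\qquad\Phi:=1+\Big(\ln s\Big/\ln\Big(1+\frac{m\ln s}{s^2\ln N}\Big)\Big)^{1/2}.$$
*In particular, let $K\ge2C_3$, let $s$ be large enough in terms of $K$, and let $N\ge s^3$. Then the least $m$ with $D(s,m,N)\le K$ satisfies*
$$s^{2+c/K^2}\ln N\le m\le s^{2+C/K^2}\ln N.$$

**Proof.** The first assertion follows from Theorems 4.1 and 5.1 and from $D(s,m,N)\ge1$. For the second, take $m=\lceil s^{2+\beta/K^2}\ln N\rceil$ with $\beta>0$. Then $\Phi$ tends to $1+K/\sqrt\beta$ as $s\to\infty$, uniformly in $N\ge s^3$. For large $s$, we thus have $D(s,m,N)>K$ when $\beta=c_3^2/4$, and $D(s,m,N)<K$ when $\beta=16\,C_3^2$. We conclude because $D(s,m,N)$ is nonincreasing in $m$. ■

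The second result concerns the Modified Restricted Isometry Property itself.

**Theorem 6.2** *Let $s\ge s_0$, $1/s\le\delta\le1/12$, and $N\ge s^{1/\delta}$. The least $m$ such that every outer norm on $\mathbb R^N$ admits a matrix $A\in\mathbb R^{m\times N}$ satisfying (2) obeys*
$$s^{1/(48\delta)}\ln N\le m\le s^{C/\delta}\ln N.$$

**Proof.** The lower bound is Theorem 5.2. The upper bound follows from Theorem 4.2, since $s/\delta\le s^2$. ■

**Remark 6.1** *The lower bounds concern the two-sided estimates (2) and (3). They do not rule out sparse recovery from fewer measurements, which can hold without any restricted isometry property, see [4].*

## References

[1] Allen-Zhu, Z., R. Gelashvili, and I. Razenshteyn, Restricted isometry property for general $p$-norms, arXiv:1407.2178.

[2] Berinde, R., A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, Combining geometry and combinatorics: A unified approach to sparse signal recovery, arXiv:0804.4666.

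[3] Brinkman, B. and M. Charikar, On the impossibility of dimension reduction in $\ell_1$, J. ACM, 52(2005), 766–788.

[4] Dirksen, S., G. Lecué, and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[5] Dor, L. E., On projections in $L_1$, Ann. of Math., 102(1975), 463–474.

[6] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, Studia Math., 200(2010), 91–102.

[7] Friedland, O. and O. Guédon, Sparsity and non-Euclidean embeddings, arXiv:1107.0992.

[8] Johnson, W. B. and G. Schechtman, Embedding $\ell_p^m$ into $\ell_1^n$, Acta Math., 149(1982), 71–85.

[9] Kleinberg, J. and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM, 49(2002), 616–639.

[10] Krahmer, F. and R. Ward, A unified framework for linear dimensionality reduction in L1, arXiv:1405.1332.

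[11] Ledoux, M. and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, 1991.

[12] Li, Y., D. P. Woodruff, and T. Yasuda, Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing, arXiv:2104.12946.

[13] Mai, T., A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, Optimal sketching bounds for sparse linear regression, arXiv:2304.02261.

[14] Montgomery-Smith, S. J., The distribution of Rademacher sums, Proc. Amer. Math. Soc., 109(1990), 517–522.

[15] Reis, V. and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.

[16] Szarek, S. J., On the best constants in the Khinchin inequality, Studia Math., 58(1976), 197–208.

[17] Talagrand, M., Embedding subspaces of $L_1$ into $\ell_1^N$, Proc. Amer. Math. Soc., 108(1990), 363–369.
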